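# A Short Proof of the One-Query Minimax Rate for Recourse: Averaged Curvature and a Rational Twin

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot recourse sends a rejected user along a gradient ray to the point where the linearized score vanishes. Yueksel (2026) proved that, when the path curvature is Lipschitz and the step is short, one evaluation at that point locates the true crossing at the deterministic minimax rate, under both absolute and one-sided loss. We give a shorter proof with the same hypotheses and improve all four constants. The upper bound is one Lipschitz estimate for an average of the curvature. The lower bound compares a cubic with a single rational function, which replaces the spline construction and its case analysis. A variant of the argument shows that randomized rules obey the same rate.

## 1 Introduction

A recourse rule must tell a rejected user how far to move. Along the recommended ray the score is a function $\phi$ of one variable, with $\phi(0)=-ad<0$ and $\phi'(0)=a$. The tangent line promises a crossing at distance $d$, and curvature moves the true crossing away from $d$. The principal theorem of Yueksel (2026, Theorem 6.3) determines, up to constants, how much of this uncertainty one further value of $\phi$ can remove.

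We reprove that theorem from three observations.

(i) If we write $\phi(t)=a(t-d)+t^2c(t)$, the coefficient $c$ is an average of the curvature and is therefore Lipschitz. The probe rule freezes $c$ at $t=d$, so its error can be read off directly.

(ii) The weight $t/(t+s)$ equals $1/2$ at $t=s$. A query at $s$ therefore cannot tell whether a cubic term carries this weight or the constant weight $1/2$.

(iii) The sign of the curvature decides on which side of $d$ the crossing falls. Putting it on the side away from the query keeps the two apart.

Section 3 states the theorem, and Section 4 gives two further uses of these observations. Supplement S1 contains the proofs. The proof of the theorem uses only Taylor's formula and the mean value theorem.

**Related work.** *Recourse.* The theorem and the only earlier proof we know are due to Yueksel (2026). From that proof we keep the probe rule, the bound on the slope, the cubic base profile and the plan of exhibiting two indistinguishable profiles. That paper also expresses the probe value as a curvature average at $t=d$, and it uses divided differences for its many-query result. Section 5 lists the steps that we remove.

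*Root finding.* The probe rule belongs to the classical two-point methods of order four (Kung and Traub, 1974; Petković et al., 2014). Our $c(t)$ is the divided difference $\phi[0,0,t]$, and its integral form is a case of the Genocchi–Hermite formula (de Boor, 2005). Observation (i) is thus a standard tool.

*Lower bounds.* Perturbing a function without changing its samples is the usual method in information-based complexity (Brent et al., 1973; Traub et al., 1988). Wang et al. (2026) apply it to concave functions, with a different oracle and a growing number of queries. For randomized rules we average over profiles, following Yao (1977).

## 2 Profiles and Rules

Fix $a,d,K_0,M>0$. We assume the first two bounds below and define the rate $X$ by the third formula:

$$
\mu:=\frac{K_0d}{a}\le\frac18,\qquad
\lambda:=\frac{Md^2}{a}\le\frac18,\qquad
X:=\frac{MK_0d^4}{a^2}+\frac{M^2d^5}{a^2}=d\lambda(\mu+\lambda).
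$$

The class $\mathcal G$ consists of the $C^2$ functions $\phi$ on $[0,\infty)$, called *profiles*, such that

$$
\phi(0)=-ad,\qquad \phi'(0)=a,\qquad |\phi''(0)|\le K_0,\qquad \operatorname{Lip}(\phi'')\le M.
$$

Write $\kappa=\phi''(0)$, and let $r(\phi)=\inf\{t>0:\phi(t)\ge0\}$ be the first crossing.

A *deterministic one-query rule* is given $(a,d,K_0,M)$. It selects a point $s\ge0$, is told $\phi(s)$, and returns a number $\hat r$. Its *error* is $\sup_{\mathcal G}|\hat r-r(\phi)|$. The rule is *valid* if $\hat r\ge r(\phi)$ for all $\phi\in\mathcal G$, and its *overshoot* is then $\sup_{\mathcal G}(\hat r-r(\phi))$.

## 3 The One-Query Minimax Rate

**Theorem 3.1 (one-query minimax rate).** *For each $\phi\in\mathcal G$, the first crossing $r(\phi)$ lies in $[0,2d]$ and is the only root of $\phi$ there. Moreover:*

*(a) Query $s=d$, and put $y=\phi(d)/(ad)$ and $r_p=2d/(1+\sqrt{1+4y})$. Then*

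$$
|r_p-r(\phi)|\le d\lambda|y|\le\frac{M|\kappa|d^4}{2a^2}+\frac{M^2d^5}{6a^2}\le\frac X2 .
$$

*The rule $r_p+d\lambda|y|$ is valid and has overshoot at most $X$.*

*(b) Every deterministic one-query rule has error at least $X/2160$. Every valid one has overshoot at least $X/1080$.*

Both minimax values are therefore $\Theta(X)$, and the probe at $d$ attains this rate. The number $r_p$ is Yueksel's estimate, the first positive root of the quadratic that shares $\phi(0)$, $\phi'(0)$ and $\phi(d)$ with $\phi$. Table 1 shows that Theorem 3.1 also contains the version with explicit constants in that paper's supplement.

**Table 1.** Bounds on the minimax values, as multiples of $X$.

| Loss | Yueksel (2026) | Theorem 3.1 |
|---|---|---|
| Error | $[1/2592,\ 4]$ | $[1/2160,\ 1/2]$ |
| Overshoot of valid rules | $[1/1296,\ 8]$ | $[1/1080,\ 1]$ |

## 4 Signed Curvature and Randomized Queries

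Neither result of this section is needed for Theorem 3.1. First, freezing $c$ at $0$ instead of $d$ recovers Yueksel's signed-curvature criterion and two-sided bound (Theorem 5.2 there), under their original hypotheses.

**Proposition 4.1 (signed curvature).** *Let $\phi\in C^2([0,2d])$ satisfy $\phi(0)=-ad$, $\phi'(0)=a$ and $\operatorname{Lip}(\phi'')\le M$, with $4|\kappa|d\le a$ and $8Md^2\le a$. Put $r_q=2d/(1+\sqrt{1+2\kappa d/a})$. Then $r(\phi)\le2d$ and*

$$
\Big|\phi(d)-\frac{\kappa d^2}{2}\Big|\le\frac{Md^3}{6},\qquad
\Big|r(\phi)-d+\frac{\kappa r_q^2}{2a}\Big|\le\frac{8Md^3}{3a}.
$$

In particular, the score at the promised point has the sign of $\kappa$ whenever $|\kappa|>Md/3$.

Second, a *randomized* rule draws a seed independently of $\phi$ and then acts deterministically. We require its query and output to be measurable, the latter jointly in the seed and the observed value.

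**Proposition 4.2 (randomized rules).** *Every randomized one-query rule satisfies $\sup_{\phi\in\mathcal G}\mathbb E|\hat r-r(\phi)|\ge X/150000$.*

If the rule is almost surely valid, the same bound holds for its expected overshoot. Randomization can thus change only the constants. This settles, for one exact query, the randomized case that Yueksel left open.

## 5 Discussion

The larger saving is in the lower bound. The earlier proof uses a cubic spline with a knot at $(1-2^{-1/3})s$. It bounds the spline's magnitude at the root $r$ separately on three ranges of $s/r$, using an algebraic inequality in $2^{-1/3}$. It then separates the roots of two base profiles, selects the one farther from the query, and perturbs that profile in both directions. Here there are two smooth profiles in all, and their difference is exactly proportional to $t^3(t-s)/(t+s)$. One monotonicity remark bounds this for every query, from $s=0$ to arbitrarily large $s$.

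For the upper bound, the earlier proof brackets the root by two sign checks, bounds the derivative of the interpolation error, and converts a bound in the unknown $\kappa$ into a computable margin. The Lipschitz bound on $c$ replaces these steps, and it gives the error directly in terms of the observed value.

**Limitations.** The upper and lower constants of Theorem 3.1 still differ by a factor of $1080$. We do not treat noisy values or several queries. Yueksel's proof of Proposition 4.1 was already short, and we claim no gain there.

## 6 Conclusion

One value of the score reveals the averaged curvature at one point, while the crossing depends on its value at another. Its drift between the two points bounds the error of the probe, and a rational weight shows that no other query avoids an error of the same order.

### AI use statement

An AI system wrote this paper. The proofs have not been checked by a proof assistant.

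## References

Brent, R., Winograd, S., and Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numerische Mathematik* 20, 327–341.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory* 1, 46–69.

Kung, H. T., and Traub, J. F. (1974). Optimal order of one-point and multipoint iteration. *Journal of the ACM* 21, 643–651.

Petković, M. S., Neta, B., Petković, L. D., and Džunić, J. (2014). Multipoint methods for solving nonlinear equations: a survey. *Applied Mathematics and Computation* 226.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. (1988). *Information-Based Complexity*. Academic Press.

Wang, J., Chen, H., and Xia, Y. (2026). Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.

Yao, A. C. (1977). Probabilistic computations: toward a unified measure of complexity. *Proceedings of the 18th FOCS*, 222–227.

Yueksel, H. (2026). The signed geometry of one-shot recourse: on-path validity and the signed-curvature criterion. arXiv:2609.36252.

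---

# Supplementary Material

## S1. Proofs and Derivations

### Notation

Replacing $\phi(t)$ by $\phi(dt)/(ad)$ divides all lengths by $d$ and turns $(a,d,K_0,M,\kappa)$ into $(1,1,\mu,\lambda,\kappa d/a)$. We therefore take $a=d=1$ throughout, so that $X=\lambda(\mu+\lambda)$.

### Proof of Theorem 3.1

*Outline.* All slopes are close to $1$, so the distance between the roots of two functions is comparable to the value of one at the root of the other. For (a) we bound that value from above, and for (b) from below.

*Two estimates.* Suppose that $g(0)=-1$ and $|g'-1|\le\frac12$ on $[0,2]$. Then $g$ is strictly increasing there and $g(2)\ge0$, so $r(g)$ is its only root in $[0,2]$. The mean value theorem gives

$$
\tfrac23|g(t)|\le|t-r(g)|\le2|g(t)|\qquad(0\le t\le2).\tag{S1.1}
$$

This applies to each $\phi\in\mathcal G$, since $|\phi'(t)-1|\le\mu t+\lambda t^2/2\le\frac12$ on $[0,2]$. The first assertion of the theorem follows.

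Taylor's formula reads

$$
\phi(t)=t-1+t^2c(t),\qquad c(t)=\int_0^1(1-u)\,\phi''(ut)\,du .
$$

Since $\int_0^1u(1-u)\,du=\frac16$, we have

$$
c(0)=\kappa/2,\qquad c(1)=\phi(1),\qquad \operatorname{Lip}(c)\le\lambda/6.\tag{S1.2}
$$

Together with (S1.1) at $t=1$, this gives

$$
|\phi(1)|\le\frac{|\kappa|}2+\frac\lambda6\le\frac1{12},\qquad |r(\phi)-1|\le2|\phi(1)|\le\frac16.\tag{S1.3}
$$

*Upper bound.* Put $r=r(\phi)$ and $q(t)=t-1+yt^2$, where $y=\phi(1)=c(1)$. On $[0,2]$ we have $|q'-1|\le4|y|\le\frac13$, so (S1.1) applies to $q$, and $r(q)=r_p$. Since $q(r)=q(r)-\phi(r)=r^2(c(1)-c(r))$,

$$
|r-r_p|\le2|q(r)|\le2r^2\cdot\frac\lambda6\,|r-1|\le2\Big(\frac76\Big)^2\frac\lambda6\cdot2|y|\le\lambda|y|.
$$

By (S1.3), $\lambda|y|\le\lambda|\kappa|/2+\lambda^2/6\le X/2$. Hence $r\le r_p+\lambda|y|\le r+X$, which proves (a).

*Lower bound.* Let $s\ge0$ be the query of the rule. Put $\sigma=1$ if $s\ge1$ and $\sigma=-1$ otherwise, and define a cubic and its rational twin:

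$$
\begin{aligned}
\phi(t)&=t-1+\sigma\Big(\frac{\mu t^2}{2}+\frac{\lambda t^3}{6}\cdot\frac12\Big),\\
\psi(t)&=t-1+\sigma\Big(\frac{\mu t^2}{2}+\frac{\lambda t^3}{6}\cdot\frac{t}{t+s}\Big).
\end{aligned}
$$

For $s=0$, read $t/(t+s)$ as $1$. Long division gives $t^4/(t+s)=t^3-st^2+s^2t-s^3+s^4/(t+s)$, so

$$
\Big(\frac{t^4}{t+s}\Big)'''=6-\frac{6s^4}{(t+s)^4}\in[0,6]\qquad(t>0).\tag{S1.4}
$$

Thus $\phi''$ and $\psi''$ are $\lambda$-Lipschitz on $[0,\infty)$. Both functions have value $-1$, slope $1$ and curvature $\sigma\mu$ at $0$, so both lie in $\mathcal G$. They also satisfy $\phi(s)=\psi(s)$.

Let $r=r(\phi)$. The value $\phi(1)=\sigma(\mu/2+\lambda/12)$ has sign $\sigma$, so $1$ lies between $r$ and $s$. By (S1.1) and (S1.3),

$$
|r-1|\ge\frac23|\phi(1)|\ge\frac{\mu+\lambda}{18},\qquad
\frac{r^3}{r+1}\ge\frac{(5/6)^3}{11/6}>\frac3{10}.\tag{S1.5}
$$

The function $x\mapsto(r-x)/(r+x)$ is monotone on $[0,\infty)$ and vanishes at $r$. Its modulus at $s$ is therefore at least its modulus at $1$. Applying (S1.1) to $\psi$, and using $\psi(r)=\psi(r)-\phi(r)$, we obtain

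$$
|r-r(\psi)|\ge\frac23|\psi(r)|
=\frac{\lambda r^3}{18}\cdot\frac{|r-s|}{r+s}
\ge\frac{\lambda}{18}\cdot\frac{r^3}{r+1}\,|r-1|
\ge\frac{\lambda(\mu+\lambda)}{1080}=\frac X{1080}.
$$

The rule returns the same number for $\phi$ and $\psi$. That number is at least $X/2160$ away from one of the two roots. If the rule is valid, the number is at least the larger root, so it exceeds the smaller by at least $X/1080$. This proves (b). $\square$

*Remark (the original margin).* In these units, Yueksel's margin is $8\lambda|y|+8\lambda^2/3$. It exceeds $\lambda|y|$, so by (a) it also gives a valid rule. The overshoot of that rule is at most $9X/2+8X/3<8X$, as stated in that paper.

### Proof of Proposition 4.1

Now $|\kappa|\le\frac14$ and $\lambda\le\frac18$, and (S1.2) holds on $[0,2]$. The first inequality is $|c(1)-c(0)|\le\lambda/6$. Next, $|c(2)|\le\frac18+\frac1{24}=\frac16$, so $\phi(2)=1+4c(2)>0$ and $r=r(\phi)<2$.

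The quadratic $q(t)=t-1+\kappa t^2/2$ has $|q'-1|\le\frac12$ on $[0,2]$, and $r(q)=r_q$. By (S1.1),

$$
|r-r_q|\le2|q(r)|=2r^2|c(0)-c(r)|\le\lambda r^3/3\le8\lambda/3 .
$$

Substituting $r_q=1-\kappa r_q^2/2$ gives the second inequality. $\square$

### Proof of Proposition 4.2

The profiles must now be chosen without knowing the query, so we fix the weight and vary the amplitude. Put

$$
p(t)=\frac{\mu t^2}2+\frac{\lambda t^3}{12},\qquad
\eta=\frac{\lambda}{6(\mu+\lambda)}\le\frac16,\qquad
w(t)=\frac{\eta t}{t+1}.
$$

For $|\alpha|\le1$, define

$$
\phi_\alpha(t)=t-1+\alpha p(t),\qquad \psi_\alpha(t)=t-1+(\alpha+w(t))\,p(t).
$$

By (S1.4), both $t^4/(t+1)$ and $t^3/(t+1)=t^3-t^4/(t+1)$ have third derivative in $[0,6]$. Hence $|(wp)'''|\le\eta(3\mu+\lambda/2)\le\lambda/2$. Also $p'''=\lambda/2$, and $wp$ vanishes at $0$ together with its first two derivatives. All these profiles therefore lie in $\mathcal G$.

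Fix the seed. Let $s$ be the resulting query, choose $\sigma$ as before, and let $e(\cdot)$ denote the absolute error on a profile. For $0<\beta\le\frac56$, put $\alpha=\sigma\beta$ and $\alpha'=\alpha-w(s)\in[-1,1]$. Then $\phi_\alpha(s)=\psi_{\alpha'}(s)$.

Let $r=r(\phi_\alpha)$. The argument for (S1.5) shows that $1$ lies between $r$ and $s$, that $|r-1|\ge\beta(\mu+\lambda)/18$, and that $r^3/(r+1)>3/10$. Since $w$ is increasing and $p(r)\ge(\mu+\lambda)r^3/12$,

$$
|\psi_{\alpha'}(r)|=p(r)\,|w(r)-w(s)|\ge p(r)\,|w(r)-w(1)|\ge\frac{\lambda r^3|r-1|}{144(r+1)}\ge\frac{\beta X}{8640}.
$$

By (S1.1) the two roots differ by at least $\beta X/12960$, so $e(\phi_\alpha)+e(\psi_{\alpha'})\ge\beta X/12960$. The maps $\beta\mapsto\alpha$ and $\beta\mapsto\alpha'$ are isometries into $[-1,1]$, so integrating over $\beta$ gives

$$
\int_{-1}^1\big(e(\phi_\alpha)+e(\psi_\alpha)\big)\,d\alpha\ge\frac{25}{72}\cdot\frac{X}{12960}>\frac{X}{37500}.
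$$

This holds for every seed. By Tonelli's theorem, the expectation of the left side is at most $4\sup_{\mathcal G}\mathbb E|\hat r-r(\phi)|$, and the claim follows. $\square$
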